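# Convex Combinations of Piecewise Linear Extreme Functions in the Two-Row Infinite Group Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hildebrand, Köppe and Xu gave a finite extremality test for two-row minimal valid functions that are continuous and piecewise linear over the standard triangulation $\mathcal P_q$. We ask whether a function that fails this test is a convex combination of functions that pass it, possibly on finer grids. We show that it need not be: the face of such a function may contain no piecewise linear extreme function at all. Moreover, for one fixed $q$, it is undecidable whether a given function over $\mathcal P_q$ is a convex combination of piecewise linear extreme functions. In fact, the set of such combinations meets a suitable cube of functions over $\mathcal P_q$ in the convex hull of any prescribed recursively enumerable set of interior rational points. The main tool realizes systems of linear functional inequalities as faces of the set of minimal functions.

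## 1. Introduction

Gomory and Johnson's infinite group problem [8] produces cutting planes for integer programs from *cut-generating functions*, which are applied to the columns of a simplex tableau. The undominated functions, called *minimal*, form a convex set. Most of the literature concerns its extreme points, and in particular the piecewise linear ones, which have a finite description. See [3] for a survey.

For a finite group, the attention paid to extreme functions is justified by Minkowski's theorem. The minimal functions form a polytope, so each is a convex combination of extreme functions, and its cuts are implied by theirs. This paper asks whether the same justification is available for piecewise linear functions of two rows.

### 1.1. Recent Literature

Basu, Hildebrand and Köppe gave extremality tests for one-row functions with rational breakpoints [2] and for a class of two-row functions [4]. Hildebrand, Köppe and Xu [9] extended the latter to the whole polytope $\mathcal M_q$ of minimal functions that are continuous and piecewise linear over $\mathcal P_q$. Their theorem implies that a non-extreme function in $\mathcal M_q$ is the midpoint of two other functions in $\mathcal M_{3q}$. These can be tested and split in turn, and it is natural to hope that some sequence of splittings ends in extreme functions. For one row, the use of perturbations to strengthen a function is suggested in [10, §1.6.2].

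Piecewise linear extreme functions are abundant. For a rational right-hand side they are uniformly dense among the continuous minimal functions, for one row [6] and for any number of rows [12]. Extreme functions that are not piecewise linear also exist [1].

The closest earlier result is due to Köppe and Zhou [11]. They found a non-extreme piecewise linear one-row function that is not a convex combination of other piecewise linear minimal functions. Their function is discontinuous and has irrational breakpoints, and already the first splitting is impossible. By [9], this cannot happen in $\mathcal M_q$.

### 1.2. Contributions

Call a function *decomposable* if it is a convex combination of finitely many piecewise linear extreme functions. We prove the following for every rational right-hand side $\mathbf f\notin\mathbb Z^2$.

1. For some $q$ there is a function in $\mathcal M_q$ whose additivities are not shared by any piecewise linear, or even piecewise $C^2$, extreme function. It can be split indefinitely, but no branch ever reaches a piecewise linear extreme function (Corollary 5.4).
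2. For every recursively enumerable set $S\subseteq\mathbb Q^n\cap(0,1]^n$, the cube $[0,1]^n$ embeds affinely into some $\mathcal M_q$ so that the decomposable functions correspond exactly to $\operatorname{conv}S$. This is our main result, Theorem 6.1. A converse follows from [9] (Proposition 6.2).
3. For one fixed $q$, decomposability of the rational points of $\mathcal M_q$ is undecidable. Refining the grid by a factor of three suffices to test extremality, but the refinement needed for a decomposition has no computable bound (Corollary 6.3).

The construction rests on the additivity between a horizontal, a vertical and a diagonal edge, which is type (3) in the classification of [9, Lemma 3.1]. In [9] it contributes linear equations for perturbations. We use it to insert arbitrary rational coefficients into the subadditivity *inequalities*. We make no attempt to keep $q$ small.

### 1.3. Outline

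Section 2 collects the background. Section 3 introduces *edge systems*, a class of functional inequalities on an interval, and gives one without piecewise linear extreme points. Section 4 encodes Diophantine equations in edge systems. These two sections do not involve the group problem. Section 5 realizes edge systems as faces, and Section 6 proves the main result. Two elementary verifications are postponed to the appendix.

## 2. The Infinite Group Problem

### 2.1. Minimal functions, extreme functions and faces

Fix $\mathbf f\in\mathbb Q^2\setminus\mathbb Z^2$. A function $\pi\colon\mathbb R^2\to\mathbb R_+$ is *valid* if $\sum_{\mathbf r}\pi(\mathbf r)y(\mathbf r)\ge1$ for every finitely supported $y\colon\mathbb R^2\to\mathbb Z_+$ with $\sum_{\mathbf r}\mathbf r\,y(\mathbf r)\in\mathbf f+\mathbb Z^2$. A valid function is *minimal* if no other valid function lies below it. It is *extreme* if it is not the midpoint of two distinct valid functions. Let $\mathcal M$ be the set of minimal functions.

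**Theorem 2.1** (Gomory and Johnson [8]; see [3]). *A nonnegative function $\pi$ is minimal if and only if it vanishes on $\mathbb Z^2$, is subadditive, and satisfies $\pi(\mathbf x)+\pi(\mathbf f-\mathbf x)=1$ for all $\mathbf x$. Minimal functions are $\mathbb Z^2$-periodic, and the extreme functions are the extreme points of $\mathcal M$.*

The *additivity domain* and the *face* of $\pi\in\mathcal M$ are
$$E(\pi)=\{(\mathbf x,\mathbf y):\pi(\mathbf x)+\pi(\mathbf y)=\pi(\mathbf x+\mathbf y)\},\qquad \mathcal F(\pi)=\{\pi'\in\mathcal M:E(\pi)\subseteq E(\pi')\}.$$
Suppose a member of $\mathcal F(\pi)$ is a finite or countable convex combination of minimal functions with positive weights. By subadditivity, all of these functions lie in $\mathcal F(\pi)$. In particular, the extreme points of $\mathcal F(\pi)$ are the extreme functions that it contains.

### 2.2. The standard triangulation and finite group problems

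The *standard triangulation* $\mathcal P_q$ is cut out by the lines on which $x_1$, $x_2$ or $x_1+x_2$ takes a value in $\frac1q\mathbb Z$. When $q\mathbf f\in\mathbb Z^2$, let $\mathcal M_q$ be the set of minimal functions that are affine on each closed triangle of $\mathcal P_q$.

By [4, Theorem 4.5], restriction to $\frac1q\mathbb Z^2$ identifies $\mathcal M_q$ with the rational polytope of minimal functions for the finite group $\frac1q\mathbb Z^2/\mathbb Z^2$. The extremality test then reads as follows.

**Theorem 2.2** (Hildebrand, Köppe and Xu [9, Theorem 7.1]). *A function $\pi\in\mathcal M_q$ is extreme if and only if it is a vertex of $\mathcal M_{3q}$.*

We call $\pi$ *piecewise linear* if there is a locally finite polyhedral complex covering $\mathbb R^2$ such that, on the relative interior of each face, $\pi$ agrees with an affine function. Allowing functions in $C^2(\mathbb R^2)$ instead of affine ones defines *piecewise $C^2$*. Neither notion assumes continuity or rationality. We use the same terms for functions on an interval.

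## 3. Edge Systems

### 3.1. Definitions

We use the following notation.

| Symbol | Meaning |
|---|---|
| $I$ | the interval $[-1,1]$ |
| $\Omega$ | $\{(s,t): s,\ t,\ s+t\in I\}$ |
| $\mathcal L$ | the $1$-Lipschitz functions $I\to\mathbb R$ that vanish at $\pm1$ |
| $t_+,\ t_-$ | $\max\{t,0\}$ and $\max\{-t,0\}$ |

**Definition 3.1.** A *term* in the unknown functions $\phi=(\phi_1,\dots,\phi_\ell)$ is a formal rational linear combination $\psi$ of $1,\ t,\ |t|,\ \phi_1(t),\dots,\phi_\ell(t)$. We write $\psi[\phi]$ for the function obtained by substituting a particular $\phi$. An *edge system* is a finite list of inequalities
$$\psi_1(s)+\psi_2(t)\ge\psi_3(s+t)\qquad\text{for all }(s,t)\in\Omega,$$
where $\psi_1,\psi_2,\psi_3$ are terms. Its solutions in $\mathcal L^\ell$ form a convex set $\mathcal C$. The system is *centered* if $0\in\mathcal C$ and, for each $\phi\in\mathcal C$, there is $\eta>0$ with $-\eta\phi\in\mathcal C$.

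Note that $t_+$ and $t_-$ are terms. An upper bound on an absolute value stands for two inequalities.

A *zigzag* is a continuous function whose graph consists of finitely many segments with slopes $\pm1$ and rational endpoints. Any two rational points whose connecting segment has slope in $[-1,1]$ can be joined by a zigzag that stays arbitrarily close to that segment.

If the midpoint of two $1$-Lipschitz functions has slope $1$ (or $-1$) on an interval, then both functions have that slope there. Hence zigzags in $\mathcal L$ are extreme points of $\mathcal L$.

### 3.2. A system without piecewise linear extreme points

Let $\mathcal W$ be the set of $\omega\in\mathcal L$ satisfying
$$|3\omega(s)+3\omega(t)-2\omega(s+t)|\le s_++t_++6(s_-+t_-)\qquad\text{on }\Omega.\tag{1}$$
This edge system is centered, because $0\in\mathcal W=-\mathcal W$. Taking $s=t=0$ shows that $\omega(0)=0$, so $|\omega(s)|\le|s|$ for all $\omega\in\mathcal W$.

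For $\omega\in\mathcal L$, let $\Sigma(s,t)$ be the right side of (1) minus the left side. The Lipschitz bound gives
$$\Sigma(s,t)\ge\Sigma(s_+,t_+)+s_-+t_-.\tag{2}$$
So (1) only needs to be checked for $s,t\ge0$.

**Lemma 3.2** (Doubling lemma). *Let $\omega\in\mathcal W$ be piecewise $C^2$ and let $\eta_0>0$. Then there is a nonzero function $\bar\omega$, supported in $(0,\eta_0)$, with $\omega\pm\bar\omega\in\mathcal W$.*

*Proof.* Let $u$ be either of the functions $t\pm\omega(t)$ on $[0,1]$. It is nondecreasing, with $u(0)=0$ and $u(1)=1$. Inequality (1) with $s=t$ gives $u(2t)\le3u(t)$. As for doubling measures, iteration yields
$$u(2^{-j})\ge3^{-j}\qquad(j\ge0).$$
Hence $u>0$ on $(0,1]$. Moreover, the right derivative $u'(0)$ is positive, since otherwise $u(2^{-j})=O(4^{-j})$. Therefore $|\omega(t)|<t$ on $(0,1]$ and $|\omega'(0)|<1$.

For $s,t\ge0$ we now have
$$\Sigma(s,t)=(1-|\omega'(0)|)(s+t)+o(s+t),\qquad \Sigma(0,t)=\Sigma(t,0)=t-|\omega(t)|.$$
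Thus, within the nonnegative quadrant, $\Sigma$ is positive near the origin and on both axes, except at the origin itself. By compactness, there is $\eta\in(0,\eta_0)$ such that $\Sigma(s,t)>0$ whenever $s,t\ge0$, $(s,t)\neq(0,0)$ and $\min\{s,t\}\le\eta$. By (2), $\Sigma$ is also positive whenever $s<0$ or $t<0$. Decrease $\eta$ so that $\omega$ is $C^2$ on $[0,\eta]$ and $\max_{[0,\eta]}|\omega'|<1$.

It follows that $\Sigma$ has a positive minimum on the compact set where at least one of $s,t,s+t$ lies in $[\eta/2,\eta]$. A sufficiently small multiple of a tent function on $[\eta/2,\eta]$ is then a suitable $\bar\omega$. ∎

## 4. Diophantine Equations through Edge Systems

Lemma 3.2 lets us impose nonconvex conditions on piecewise linear extreme points. Suppose that a component $\omega\in\mathcal W$ is bounded by the values of a nonnegative term $g$. With a suitable bound, the perturbation $\bar\omega$ is blocked only if $g$ has a zero $x>0$. Any inequality with right side $g(t)$ then becomes an equation at $t=x$. We use these equations to do arithmetic with $x$.

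**Theorem 4.1** (Davis, Putnam, Robinson and Matiyasevich; see [13]). *Given a program that enumerates a set $A\subseteq\mathbb Z_{\ge2}^k$, one can compute an integer polynomial in $k'\ge k$ variables whose zeros in $\mathbb Z_{\ge2}^{k'}$ project onto $A$.*

This is the usual statement with all variables shifted by $2$.

**Lemma 4.2.** *Given a program that enumerates $S\subseteq\mathbb Q^n\cap(0,1]^n$, one can compute a centered edge system with unknowns $(\mathbf h,\mathbf o)$, where $\mathbf o=(o_1,\dots,o_n)$, whose solution set $\mathcal C$ has the following properties.*

- *(a) $(0,\mathbf o)\in\mathcal C$ for all $\mathbf o\in\mathcal L^n$.*
- *(b) If $(\mathbf h,\mathbf o)$ is a piecewise $C^2$ extreme point of $\mathcal C$, then $\mathbf o(0)\in S$.*
- *(c) If $\mathbf o\in\mathcal L^n$ consists of zigzags and $\mathbf o(0)\in S$, then there is a piecewise linear $\mathbf h$ with rational breakpoints such that $(\mathbf h,\mathbf o)$ and $(-\mathbf h,\mathbf o)$ are extreme points of $\mathcal C$.*

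*Proof.* **Step 1: Unit fractions.** Apply Theorem 4.1 to
$$A=\{X\in\mathbb Z_{\ge2}^{2n}:(X_l/X_{n+l})_{l\le n}\in S\}.$$
Substitute $X_k=1/x_k$ in the resulting polynomial, and multiply by a high power of the product of all variables. This gives a polynomial without constant term. Name its monomials by new variables, one multiplication at a time.

We obtain a system in $x_1,\dots,x_r\in\{\frac12,\frac13,\frac14,\dots\}$. It consists of *product equations* $x_k=x_ix_j$ and one equation $\sum_kc_kx_k=0$ with integer coefficients. As $x$ ranges over its solutions, the vector $(x_{n+l}/x_l)_{l\le n}$ ranges over $S$.

Let $R$ consist of the pairs $(l,n+l)$ for $l\le n$, together with a pair $(i,k)$ for each product equation $x_k=x_ix_j$. Every solution has $x_k\le x_i$ for all $(i,k)\in R$.

**Step 2: The edge system.** The vector $\mathbf h$ consists of unknowns $\omega_k,y_k,z_k,v_k$ for $1\le k\le r$, and $w_{ik}$ for $(i,k)\in R$. Put
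$$g_k=3-6y_k\quad(1\le k\le r),\qquad g_0(t)=|t|.$$
Consider the following conditions on $\Omega$, where $1\le i,k\le r$ unless stated otherwise.

$$
\begin{aligned}
&\text{(C1)}&&\omega_k\in\mathcal W,\\
&\text{(C2)}&&|\omega_k(s)|\le g_k(s+t)+s_-+t_-,\\
&\text{(C3)}&&|s-t|\le g_k(s)+g_k(t),\\
&\text{(C4)}&&y_i(s)-y_k(t)\le\tfrac12,\\
&\text{(C5)}&&|z_k(s)+z_k(s+t)-t|\le4g_k(t),\\
&\text{(C6)}&&|v_k(s)-t|\le g_i(s)+g_k(t)&&(0\le i\le r),\\
&\text{(C7)}&&|w_{ik}(s)-w_{ik}(s+t)-v_k(t)|\le2s_-+4g_i(t)&&((i,k)\in R),\\
&\text{(C8)}&&|w_{ik}(s)-v_j(s)|\le2|s|&&(\text{each equation }x_k=x_ix_j),\\
&\text{(C9)}&&\textstyle|\sum_kc_kv_k(s)|\le|s|\sum_k|c_k|,\\
&\text{(C10)}&&|o_l(s)-w_{l,n+l}(s)|\le2|s|+g_1(t)&&(1\le l\le n).
\end{aligned}
$$

Let $\mathcal C$ be the set of $(\mathbf h,\mathbf o)$, with all components in $\mathcal L$, such that both $(\mathbf h,\mathbf o)$ and $(-\mathbf h,\mathbf o)$ satisfy (C1)–(C10).

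Conditions (C1), (C8) and (C9) hold at $\mathbf h=0$ and are invariant under a change of sign. At $\mathbf h=0$ we have $g_k=3$ for $k\geq1$, so the other conditions hold strictly on the compact set $\Omega$, for every $\mathbf o\in\mathcal L^n$. Hence the system is centered and (a) holds.

**Step 3: An extreme point provides zeros.** Let $(\mathbf h,\mathbf o)$ be a piecewise $C^2$ extreme point. We claim that for each $k$ there is $x_k>0$ with $|y_k(x_k)|=\frac12$.

Suppose this fails for some $k$, and let $g$ be either of $3\pm6y_k$. We have $g\ge0$ on $I$. For $|t|\le\frac12$ this is (C3) with $s=t$, and for $|t|\ge\frac12$ it follows from $y_k\in\mathcal L$. By assumption, $g>0$ on $(0,1]$. We show that for all sufficiently small $s>0$,
$$g(s+t)+t_-\ge s\qquad\text{whenever }(s,t)\in\Omega.\tag{3}$$

- If $s+t\le0$, then $t_-\ge s$.
- If $s+t>0$ and $g(0)>0$, then (3) holds as soon as $s\le\min_{[0,1]}g$.
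- If $s+t>0$ and $g(0)=0$, then (C3) at $(0,s+t)$ gives $g(s+t)\ge s+t$, which implies (3).

Every member of $\mathcal W$ satisfies $|\omega(s)|\le|s|$. So (3) shows that the perturbations $\omega_k\pm\bar\omega$ of Lemma 3.2, with $\eta_0$ small, preserve both versions of (C2). The unknown $\omega_k$ occurs only in (C1) and (C2). This contradicts extremality and proves the claim.

Since $y_k\in\mathcal L$, we have $x_k\le\frac12$. Thus $(x_i,x_k)\in\Omega$ for all $i,k$, and (C4) shows that the numbers $y_k(x_k)$ all have the same sign. Replacing $\mathbf h$ by $-\mathbf h$ if necessary, and putting $x_0=0$, we obtain
$$g_k(x_k)=0\qquad(0\le k\le r).$$

**Step 4: The zeros solve the equations.** By (C5),
$$z_k(s)+z_k(s+x_k)=x_k\qquad(-1\le s\le1-x_k).\tag{4}$$
In particular $z_k(-1+x_k)=x_k$, so the Lipschitz bound forces $z_k(s)=s+1$ on $[-1,-1+x_k]$. Then (4) gives $z_k(s)=\operatorname{dist}(s+1,2x_k\mathbb Z)$ on all of $I$. Since $z_k(1)=0$, the number $1/x_k$ is an integer.

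By (C6), $v_k(x_i)=x_k$ for $0\le i\le r$. Hence (C7) gives
$$w_{ik}(s)-w_{ik}(s+x_i)=x_k\qquad(0\le s\le1-x_i).\tag{5}$$
Summing over $s=0,x_i,\dots,1-x_i$ yields $w_{ik}(0)=x_k/x_i$.

Now (C8) and (C9) at $s=0$ say that $x$ solves the system of Step 1. Finally, (C10) at $(0,x_1)$ gives $o_l(0)=x_{n+l}/x_l$. This proves (b).

**Step 5: A solution provides extreme points.** Let $\mathbf o$ be as in (c). Choose a solution $x$ with $o_l(0)=x_{n+l}/x_l$ for all $l$, and put $x_0=0$. Choose the following members of $\mathcal L$.

- $y_k$ is a zigzag that equals $\frac12-|t-x_k|$ where $|t-x_k|\le\frac12$, and has values in $[0,\frac14]$ elsewhere.
- $z_k(t)=\operatorname{dist}(t+1,2x_k\mathbb Z)$.
- $v_k$ is a zigzag with value $x_k$ at each of $x_0,\dots,x_r$. It exists because all these numbers lie in $[0,\frac12]$.
- $w_{ik}$ is a zigzag with $w_{ik}(0)=x_k/x_i$ that satisfies (5). It exists because $x_k\le x_i$: choose it on $[-1,0]$ and $[0,x_i]$, and extend it by (5).
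- $\omega_k$ vanishes on $[0,x_k]$, is a zigzag on $[-1,0]$ and on $[x_k,1]$, and satisfies $|\omega_k|\le x_k/8$.

We check the conditions for $(\mathbf h,\mathbf o)$. For (C1), let $s,t\ge0$. The left side of (1) is zero if $s+t\le x_k$, and it is at most $x_k\le s+t$ otherwise.

The choice of $y_k$ gives (C4), and also
$$g_k(t)\ge|t-x_k|\qquad(t\in I).$$
Together with the Lipschitz bounds, this gives (C3), (C6) and (C8)–(C10). Condition (C2) follows from
$$|\omega_k(s)|\le s_-+(s-x_k)_+\le s_-+|s+t-x_k|+t_-.$$

The left sides of (C5) and (C7) change by at most $2|s-s'|+2|t-t'|$ between points $(s,t)$ and $(s',t')$ of $\Omega$. For (C5), compare with $(s',x_k)$, where $s'$ is the point of $[-1,1-x_k]$ nearest to $s$. The left side vanishes there by (4), and $|s-s'|\le|t-x_k|$. For (C7), compare with $(s',x_i)$, where $s'$ is the point of $[0,1-x_i]$ nearest to $s$. The left side vanishes there by (5), and $|s-s'|\le s_-+|t-x_i|$. So both conditions hold.

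For $(-\mathbf h,\mathbf o)$, conditions (C1), (C4), (C8) and (C9) hold by symmetry. In each remaining condition, the right side is at least $3$ because $y_k\ge0$, and the left side is at most $3$. Thus $(\mathbf h,\mathbf o)\in\mathcal C$.

Suppose $(\mathbf h,\mathbf o)$ is the midpoint of two members of $\mathcal C$. All components other than the $\omega_k$ are zigzags, so both members share them. In both, (C2) with $t=x_k-s$ then forces the component $\omega_k$ to vanish on $[0,x_k]$. On the rest of $I$ it is determined by its slopes $\pm1$. So $(\mathbf h,\mathbf o)$ is extreme. The same holds for $(-\mathbf h,\mathbf o)$, since changing the sign of $\mathbf h$ is a linear automorphism of $\mathcal C$. ∎

## 5. Edge Systems as Faces

The edges of $\mathcal P_q$ have the directions
$$\mathbf d_1=(1,0),\qquad\mathbf d_2=(-1,1),\qquad\mathbf d_3=(0,-1),$$
which sum to $\mathbf 0$. By the symmetry condition, subadditivity says that $\pi(\mathbf x)+\pi(\mathbf y)+\pi(\mathbf z)\ge1$ whenever $\mathbf x+\mathbf y+\mathbf z\equiv\mathbf f$ modulo $\mathbb Z^2$.

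We build a function that is close to $\frac12$ on most of the torus and dips to about $\frac13$ at certain segments and points. Its values on the segments represent terms. When the positions of three dips sum to $\mathbf f$, subadditivity imposes an inequality on their terms.

### 5.1. Reduction to triples

A *network* consists of a finite set $J$ of *sites* and a family $\mathcal T$ of three-element subsets of $J$. Each site $j$ has a direction $\mathbf d(j)\in\{\mathbf d_1,\mathbf d_2,\mathbf d_3,\mathbf 0\}$ and a term $\psi_j$. Sites of direction $\mathbf 0$ are called *point sites*, and their term is $0$. The directions in each triple must be
$$(\mathbf d_i,\mathbf d_i,\mathbf 0),\qquad(\mathbf d_1,\mathbf d_2,\mathbf d_3),\qquad\text{or}\qquad(\mathbf d_i,\mathbf d_i,\mathbf d_i).$$
These are the edge configurations of types (2), (3) and (7) in [9, Lemma 3.1]. For functions $u_j\colon I\to\mathbb R$, the *network inequalities* are
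$$\sum_{j\in T}u_j(t_j)\ge0\qquad\text{for }T\in\mathcal T\text{ and }t_j\in I\text{ with }\sum_{j\in T}t_j\mathbf d(j)=\mathbf 0.\tag{6}$$

**Lemma 5.1.** *From a centered edge system with solution set $\mathcal C$, one can compute a network, with each unknown $\phi_i$ among its terms, and points $\hat{\mathbf p}_j\in\mathbb Q^2$ for $j\in J$, such that the following hold.*

- *(a) For $\phi\in\mathcal C$, the functions $\psi_j[\phi]$ satisfy (6).*
- *(b) Let continuous functions $u_j$ satisfy (6), with equality wherever the $\psi_j[0]$ have equality. Assume that $u_j(-1)=\psi_j[0](-1)$ for all $j$, and that $u_j=0$ at point sites. Then there is $\phi\in\mathcal C$ with $u_j=\psi_j[\phi]$ for all $j$.*
- *(c) Modulo $\mathbb Z^2$, the points $\mathbf 0$, $\mathbf f$, $\hat{\mathbf p}_j$ and $\mathbf f-\hat{\mathbf p}_j$ are all distinct. For sites $i,j,k$, not necessarily distinct, $\hat{\mathbf p}_i+\hat{\mathbf p}_j+\hat{\mathbf p}_k\equiv\mathbf f$ if and only if $\{i,j,k\}\in\mathcal T$.*

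*Proof.* We first build a circuit of *registers*. Each register has a nonzero direction and a term, and is to hold a function on $I$. There are two kinds of gates.

- A *sum gate* joins three registers of different directions whose terms add up to zero. Its inequality is $u(t)+u'(t)+u''(t)\ge0$ on $I$.
- A *comparison gate* joins three registers of the same direction, possibly with repetitions. Its inequality is $u(s)+u'(t)\ge u''(s+t)$ on $\Omega$.

Start with a register for the term $0$ in each direction, and with registers for $1,t,|t|,\phi_1,\dots,\phi_\ell$ in direction $\mathbf d_1$. Add the comparison gate $(0,0,0)$ in each direction, and the comparison gates $(t,t,t)$, $(|t|,|t|,|t|)$ and $(1,0,1)$.

Given registers for $\psi$ and $\psi'$ in two different directions, a sum gate creates a new register for $-\psi-\psi'$ in the third direction. Using this at most three times with $\psi'=0$, we obtain either of $\pm\psi$ in any direction. Hence we can create a register for every term with integer coefficients.

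Clear denominators in the given system, and append the inequalities $\phi_i(s)+|t|\ge\phi_i(s+t)$. For each inequality, create registers for its terms in direction $\mathbf d_1$ and join them by a comparison gate.

Next we turn the circuit into a network. Write $\psi^*(t)=-\psi(-t)$; we allow such reflected terms at sites. To *link* two sites of equal direction with terms $\psi$ and $\psi^*$, we put them in a triple with a new point site.

Each register with term $\psi$ gives two linked *master* sites with terms $\psi$ and $\psi^*$. Each gate gives a triple of new sites, its *ports*. The ports carry the terms of the corresponding registers, except that the third port of a comparison gate carries the reflected term. Masters and ports inherit the direction of their register. Each port is linked to the master of its register that carries the reflection of the port's term.

On a triple of ports, (6) is the inequality of the gate. On a link, the functions $\psi_j[\phi]$ satisfy (6) with equality. This proves (a).

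Under the hypotheses of (b), links hold with equality. So the sites belonging to one register carry a single function $u$ or its reflection $u^*$, as their terms prescribe. The conditions at $-1$ for the two masters show that $u$ agrees with $\psi[0]$ at both $-1$ and $1$.

The initial comparison gates give Cauchy's equation for the registers of $0$, $t$ and $|t|$, separately on $[-1,0]$ and on $[0,1]$. They also show that the register of $1$ holds a constant. By continuity and the endpoint values, these registers hold their intended functions.

Let $\phi_i$ be the function in the register of the $i$th unknown. Sum gates hold with equality, so by induction each register with term $\psi$ holds $\psi[\phi]$. The remaining comparison gates say that $\phi\in\mathcal C$. This proves (b).

Part (c) holds for a generic choice of positions; see Appendix A. ∎

### 5.2. Troughs

Every $\mathbf x\in\mathbb R^2$ is uniquely of the form $\sum_i\lambda_i\mathbf d_i$ with $\min_i\lambda_i=0$. The function $\gamma(\mathbf x)=\sum_i\lambda_i$ is the gauge of the triangle $\operatorname{conv}\{\mathbf d_1,\mathbf d_2,\mathbf d_3\}$. It satisfies $\gamma(\mathbf x)\ge\|\mathbf x\|$, where $\|\cdot\|$ is the maximum norm.

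Call $\theta$ *$\gamma$-Lipschitz* if $\theta(\mathbf x+\mathbf y)\le\theta(\mathbf x)+\gamma(\mathbf y)$ for all $\mathbf x,\mathbf y$. Equivalently, $s\mapsto\theta(\mathbf x+s\mathbf d_i)-s$ is nonincreasing for all $\mathbf x$ and $i$. This property is local. It is preserved by minima and by the reflections $\theta\mapsto-\theta(\mathbf p-\cdot)$.

Call an affine function *steep* if its slopes along $\mathbf d_1,\mathbf d_2,\mathbf d_3$ are $1,1,-2$ in some order. The pieces of $\gamma$ are steep.

The *trough* of direction $\mathbf d=\mathbf d_1$ is the following pair of functions $(P,\tau)$. Write $\mathbf x-\mathbf d_1=\sum_i\lambda_i\mathbf d_i$ with $\min_i\lambda_i=0$. Put $\mu=\min\{\lambda_2,\lambda_3\}$ and $\Lambda=\max_i\lambda_i$, and define
$$\tau(\mathbf x)=\max\bigl\{-1,\ \min\{1-\mu,\ 4-\Lambda\}\bigr\},\qquad P(\mathbf x)=\lambda_1+\lambda_2+\lambda_3-2+2\tau(\mathbf x).$$
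Then $\tau$ takes values in $I$. Troughs of directions $\mathbf d_2$ and $\mathbf d_3$ are defined by permuting the indices cyclically.

**Lemma 5.2.** *A trough of direction $\mathbf d$ has the following properties.*

- *(a) $\tau(t\mathbf d)=t$ and $P(t\mathbf d)=0$ for $t\in I$.*
- *(b) $\|\mathbf x-\tau(\mathbf x)\mathbf d\|\le7P(\mathbf x)$ and $P(\mathbf x)\ge\|\mathbf x\|-5$ for all $\mathbf x$. Where $\tau>-1$, we have $P\le10$.*
- *(c) Finitely many rational lines parallel to the $\mathbf d_i$ cut the plane into cells on which $P$ and $\tau$ are affine. On each cell, either $\tau$ is constant and $P$ is steep, or the slopes of $(P,\tau)$ along the three directions are $(1,0)$, $(-1,-1)$, $(0,1)$ in some order.*
- *(d) The set $\{\tau>-1\}$ is star-shaped about $\mathbf d$. For $t\in(-1,1]$, the level set $\{\tau=t\}$ is connected.*

The proof is in Appendix A. By (c), the function $P+u\circ\tau$ is $\gamma$-Lipschitz for every $1$-Lipschitz $u$.

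For direction $\mathbf 0$ we put $P=\gamma$ and $\tau\equiv-1$. Properties (b) and (c) hold in this case too.

### 5.3. The realization theorem

The overall shape of the following construction, a three-slope plateau with a cone at $\mathbf 0$ and its mirror image at $\mathbf f$, is borrowed from the approximation theorems [6, 12]. The argument that fixes the three gradients follows the pattern of the slope theorems [5, 7]. The troughs add degrees of freedom that we can describe exactly.

**Theorem 5.3** (Realization). *Let $\mathcal C$ be the solution set of a centered edge system. There is an injective affine map $\phi\mapsto\pi_\phi$ from $\mathcal C$ to $\mathcal M$ whose image is the face $\mathcal F(\pi_0)$. Moreover:*

- *(a) If $\pi_\phi$ is piecewise $C^2$, then so is $\phi$.*
- *(b) If $\phi$ is piecewise linear with rational breakpoints, then $\pi_\phi\in\mathcal M_q$ for a $q$ computable from the system and these breakpoints. If $\phi$ also has rational values at its breakpoints, then $\pi_\phi$ is a computable rational point of $\mathcal M_q$.*

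*Proof.* **Step 1: Construction.** Take the network of Lemma 5.1, and let $(P_j,\tau_j)$ be the trough of direction $\mathbf d(j)$. Choose a rational $\varepsilon>0$ such that, for all $\phi\in\mathcal L^\ell$, the functions
$$u_j^\phi=\varepsilon\,\psi_j[\phi]$$
are bounded by $1$ in absolute value and are $\frac1{21}$-Lipschitz.

Let $N$ be $600$ times a common denominator of $\mathbf f$ and the $\hat{\mathbf p}_j$. We work on the torus $\mathbb R^2/N\mathbb Z^2$. Put $\mathbf F=N\mathbf f$ and $\mathbf p_j=N\hat{\mathbf p}_j$, and put $\mathbf p_0=\mathbf 0$ for an extra index $0\notin J$. All these points lie in $600\mathbb Z^2$. By Lemma 5.1(c), the squares
$$B_j=\mathbf p_j+[-100,100]^2\qquad\text{and}\qquad\mathbf F-B_j\qquad(j\in J\cup\{0\})$$
are pairwise disjoint.

For $\mathbf x\in\mathbb Z^2$, let $b(\mathbf x)\in\{-1,0,1\}$ be congruent to $x_1-x_2$ modulo $3$. Extend $b$ by interpolation over $\mathcal P_1$. The boundary of each triangle can be traversed by the three steps $\mathbf d_i$, and each step raises $x_1-x_2$ by $1$ modulo $3$. So $b$ is steep on every triangle. It is also odd and $3\mathbb Z^2$-periodic.

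Put
$$Q_0=\gamma-60,\qquad Q_j=P_j+u_j^\phi\circ\tau_j-20\quad(j\in J).$$
For $j\in J\cup\{0\}$ and $\|\boldsymbol\xi\|\le100$, define
$$\theta_\phi(\mathbf p_j+\boldsymbol\xi)=\min\{b(\boldsymbol\xi),Q_j(\boldsymbol\xi)\},\qquad\theta_\phi(\mathbf F-\mathbf p_j-\boldsymbol\xi)=-\theta_\phi(\mathbf p_j+\boldsymbol\xi).$$
Outside the squares, let $\theta_\phi=b$. Finally, set
$$\pi_\phi(\mathbf x)=\frac{\theta_\phi(N\mathbf x)+60}{120}.$$

Since $Q_j(\boldsymbol\xi)\ge\|\boldsymbol\xi\|-60$, we have $\theta_\phi=b$ near the boundary of each square. Hence $\theta_\phi$ is $\gamma$-Lipschitz. It also satisfies
$$\theta_\phi\ge\theta_\phi(\mathbf 0)=-60,\qquad\theta_\phi(\mathbf F-\mathbf x)=-\theta_\phi(\mathbf x).$$

Where $\tau_j>-1$, we have $Q_j\le-9<b$. Where $\tau_j=-1$, the function $Q_j$ does not depend on $\phi$. So, for $j\in J$,
$$(\theta_\phi-\theta_0)(\mathbf p_j+\boldsymbol\xi)=(u_j^\phi-u_j^0)(\tau_j(\boldsymbol\xi)),\qquad\theta_\phi(\mathbf p_j+t\,\mathbf d(j))=u_j^\phi(t)-20\quad(t\in I).\tag{7}$$
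This shows that $\phi\mapsto\pi_\phi$ is affine and injective, and it proves (a).

For $\phi$ as in (b), the function $\theta_\phi$ breaks only along the following lines and their mirror images:

- the lines of $\mathcal P_1$ and of Lemma 5.2(c);
- the level lines of $\tau_j$ at breakpoints of $u_j^\phi$;
- the lines where a piece of $b$ crosses a steep piece of $Q_j$ that does not depend on $\phi$.

Two different steep gradients agree along one of the $\mathbf d_i$. So all these lines are rational and parallel to some $\mathbf d_i$. This proves (b).

**Step 2: Minimality.** Let $\phi\in\mathcal C$ and write $\theta=\theta_\phi$. By Theorem 2.1, it remains to show that
$$\theta(\mathbf x)+\theta(\mathbf y)+\theta(\mathbf z)\ge-60\qquad\text{whenever }\mathbf x+\mathbf y+\mathbf z=\mathbf F.\tag{8}$$

Suppose one of the points, say $\mathbf x$, lies in $B_0$ and has $\theta(\mathbf x)=\gamma(\mathbf x)-60$. Then (8) follows from
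$$\theta(\mathbf y)+\theta(\mathbf z)=\theta(\mathbf y)-\theta(\mathbf x+\mathbf y)\ge-\gamma(\mathbf x).$$

Otherwise all three values are at least $-21$, and (8) is clear if one of them is at least $-1$. So assume that all three are less than $-1$. Then each point has the form $\mathbf p_j+\boldsymbol\xi$ with $j\in J$, and its value is $Q_j(\boldsymbol\xi)$.

The three displacements add up to a vector in $600\mathbb Z^2$ of norm at most $300$, hence to $\mathbf 0$. By Lemma 5.1(c), the sites form a triple $T\in\mathcal T$. Denote the displacements by $\boldsymbol\xi_j$, and put
$$t_j=\tau_j(\boldsymbol\xi_j),\qquad\sigma=\sum_{j\in T}P_j(\boldsymbol\xi_j).$$
Lemma 5.2(b) gives $\|\sum_{j\in T}t_j\mathbf d(j)\|\le7\sigma$.

There are $t_j'\in I$ with $\sum_{j\in T}t_j'\mathbf d(j)=\mathbf 0$ and $|t_j-t_j'|\le7\sigma$. Indeed, if the nonzero directions in $T$ coincide, move the corresponding $t_j$ of one sign toward zero until the sum vanishes. If the directions are $\mathbf d_1,\mathbf d_2,\mathbf d_3$, number the sites accordingly. The sum is then $(t_1-t_2,\,t_2-t_3)$, and we take all $t_j'$ equal to $t_2$.

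By Lemma 5.1(a) and the choice of $\varepsilon$,
$$\sum_{j\in T}Q_j(\boldsymbol\xi_j)+60=\sigma+\sum_{j\in T}u_j^\phi(t_j)\ge\sigma-3\cdot\frac{7\sigma}{21}+\sum_{j\in T}u_j^\phi(t_j')\ge0.$$
Thus $\pi_\phi$ is minimal.

Since the system is centered, $\pi_0$ is a convex combination of $\pi_\phi$ and some $\pi_{-\eta\phi}$ with positive weights. Hence $\pi_\phi\in\mathcal F(\pi_0)$.

**Step 3: Slopes within the face.** Conversely, let $\pi'\in\mathcal F(\pi_0)$, and define $\theta'$ by $\pi'(\mathbf x)=(\theta'(N\mathbf x)+60)/120$. For $s\in[0,1]$ we have $\theta_0(s\mathbf d_i)+60=s$. So the nonnegative function $s\mapsto\theta'(s\mathbf d_i)+60$ is additive on $[0,1]$, and therefore equals $\kappa_is$ for a constant $\kappa_i\geq0$.

By subadditivity, $\theta'(\mathbf x+s\mathbf d_i)\le\theta'(\mathbf x)+\kappa_is$, so $\theta'$ is Lipschitz. The inclusion $E(\pi_0)\subseteq E(\pi')$ gives, for $s\in[0,1]$,
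$$\theta_0(\mathbf x+s\mathbf d_i)=\theta_0(\mathbf x)+s\quad\Longrightarrow\quad\theta'(\mathbf x+s\mathbf d_i)=\theta'(\mathbf x)+\kappa_is.\tag{9}$$
Let $\{i,j,k\}=\{1,2,3\}$. On a triangle where $\theta_0$ has slopes $-2,1,1$ along $\mathbf d_i,\mathbf d_j,\mathbf d_k$, it follows that $\theta'$ is affine with slopes $-\kappa_j-\kappa_k,\ \kappa_j,\ \kappa_k$.

The lines $x_2=300$, $x_1+x_2=300$ and $x_1=300$ are closed curves on the torus, with directions $\mathbf d_1,\mathbf d_2,\mathbf d_3$. They and their adjacent triangles in $\mathcal P_1$ avoid all the squares. Along each line, the increments of $\theta_0=b$ repeat the pattern $1,1,-2$. Going once around gives $2\kappa_i-\kappa_j-\kappa_k=0$. Hence all three constants have a common value $\kappa$.

**Step 4: The face has no other members.** Put $\bar\theta=\theta'-\kappa\theta_0$. Define a continuous function $\tau$ on the torus by
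$$\tau(\mathbf p_j+\boldsymbol\xi)=\tau(\mathbf F-\mathbf p_j-\boldsymbol\xi)=\tau_j(\boldsymbol\xi)\qquad(j\in J,\ \|\boldsymbol\xi\|\le100),$$
and by $\tau=-1$ elsewhere. Take a standard triangulation fine enough that $\theta_0$ and $\tau$ are affine on each triangle. By Lemma 5.2(c), on each triangle one of the following holds.

- $\theta_0$ is steep.
- $\tau$ is nonconstant, and its level lines have a direction $\mathbf d_i$ along which $\theta_0$ has slope $1$.

In both cases, (9) shows that $\bar\theta$ is constant on the intersection of the triangle with any level set of $\tau$. So $\bar\theta$ takes finitely many values on each level set. Being continuous, it is constant on every connected subset of a level set.

The set $Z=\{\tau=-1\}$ is connected. Indeed, it contains the complement of the open squares, which is connected. By Lemma 5.2(d), every point of $Z$ inside a square is joined within $Z$ to the boundary of that square.

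Since $\mathbf 0,\mathbf F\in Z$, we obtain $-60(1-\kappa)=60(1-\kappa)$. Hence $\kappa=1$ and $\bar\theta=0$ on $Z$.

Now put $u_j(t)=\theta'(\mathbf p_j+t\,\mathbf d(j))+20$. By Lemma 5.2(a) and (d),
$$(\theta'-\theta_0)(\mathbf p_j+\boldsymbol\xi)=(u_j-u_j^0)(\tau_j(\boldsymbol\xi)).\tag{10}$$
We also have $u_j(-1)=u_j^0(-1)$, and $u_j=0$ at point sites.

The function $\theta'$ satisfies (8), with equality wherever $\theta_0$ has equality. So the functions $u_j/\varepsilon$ satisfy the hypotheses of Lemma 5.1(b). There is therefore $\phi\in\mathcal C$ with $u_j=u_j^\phi$ for all $j$. By (7) and (10), $\theta'=\theta_\phi$ on $Z$ and on each $B_j$. By symmetry, this holds everywhere. ∎

**Corollary 5.4.** *There are $q$ and $\pi\in\mathcal M_q$ such that no extreme function $\pi'$ with $E(\pi)\subseteq E(\pi')$ is piecewise $C^2$. In particular, for every $m\ge1$, the set $\mathcal F(\pi)\cap\mathcal M_{mq}$ is a nonempty face of the polytope $\mathcal M_{mq}$, and none of its vertices is an extreme function.*

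*Proof.* Apply Theorem 5.3 to $\mathcal W$, take $\pi=\pi_0$, and use Lemma 3.2. ∎

**Remark 5.5.** This $\pi$ is the midpoint of two extreme functions with infinitely many pieces. Let $\omega$ be the even function that is a tent with slopes $\pm1$ on each interval $[(4/5)^{j+1},(4/5)^j]$, $j\ge0$, and vanishes at $0$. Then $|\omega(t)|\le|t|/5$, which implies (1). Both $\omega$ and $-\omega$ are extreme points of $\mathcal L$, and $\pi=\frac12(\pi_\omega+\pi_{-\omega})$. So extreme functions with infinitely many pieces, first constructed for one row in [1], are needed even to decompose functions in $\mathcal M_q$. We do not know whether every function in $\mathcal M_q$ is a finite convex combination of arbitrary extreme functions.

## 6. Proof of Main Result

**Theorem 6.1** (Main Result). *Let $\mathbf f\in\mathbb Q^2\setminus\mathbb Z^2$, and let $S\subseteq\mathbb Q^n\cap(0,1]^n$ be recursively enumerable. From a program that enumerates $S$, one can compute $q$ and an injective rational affine map $\mathbf a\mapsto\pi^{\mathbf a}$ from $[0,1]^n$ to $\mathcal M_q$ such that the following are equivalent.*

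1. *$\mathbf a\in\operatorname{conv}S$.*
2. *For some $m$, $\pi^{\mathbf a}$ is a convex combination of extreme functions that lie in $\mathcal M_{mq}$.*
3. *$\pi^{\mathbf a}$ is a finite convex combination of piecewise linear extreme functions.*
4. *$\pi^{\mathbf a}$ is a finite or countable convex combination of piecewise $C^2$ extreme functions.*

*Proof.* Apply Theorem 5.3 to the system of Lemma 4.2. Let $\Delta(t)=1-|t|$, and define
$$\pi^{\mathbf a}=\pi_{(0,\,\mathbf a\Delta)}.$$
By Lemma 4.2(a) and Theorem 5.3(b), this is a computable injective rational affine map into a single $\mathcal M_q$. Clearly (2) ⇒ (3) ⇒ (4).

(1) ⇒ (2). By convexity and passage to a common refinement, we may assume $\mathbf a\in S$. Write $a_l=(2j-k)/k$ with integers $0\le j\le k$. Divide $[-1,0]$ into $k$ equal parts. Consider the even zigzags in $\mathcal L$ that have slope $1$ on exactly $j$ of these parts and slope $-1$ on the others. Each has value $a_l$ at $0$, and their average is $a_l\Delta$.

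Doing this for every $l$, we write $\mathbf a\Delta$ as an average of finitely many vectors $\mathbf o$ of zigzags with $\mathbf o(0)=\mathbf a$. By Lemma 4.2(c), each $(0,\mathbf o)$ is the midpoint of two extreme points of $\mathcal C$ that are piecewise linear with rational breakpoints. Their images are extreme points of $\mathcal F(\pi_0)$, hence extreme functions. By Theorem 5.3(b), they lie in a common $\mathcal M_{mq}$.

(4) ⇒ (1). The functions that occur with positive weight lie in $\mathcal F(\pi_0)$. By Theorem 5.3, they are the images of piecewise $C^2$ extreme points $(\mathbf h^i,\mathbf o^i)$ of $\mathcal C$. Lemma 4.2(b) gives $\mathbf o^i(0)\in S$. By the second identity in (7), $\mathbf a$ is the corresponding combination of the points $\mathbf o^i(0)$. A convex subset of $\mathbb R^n$ contains every convergent countable convex combination of its points, so $\mathbf a\in\operatorname{conv}S$. ∎

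For example, the decomposable functions in a square of minimal functions can form an open disc. Theorem 2.2 shows that nothing more complicated than the sets in Theorem 6.1 can arise from condition (2).

**Proposition 6.2.** *For any rational affine map $\mathbf a\mapsto\pi^{\mathbf a}$ from $[0,1]^n$ to $\mathcal M_q$, the set of $\mathbf a$ satisfying condition (2) of Theorem 6.1 is the convex hull of a recursively enumerable set of rational points.*

*Proof.* The extreme functions in $\mathcal M_{mq}$ are among its vertices, and Theorem 2.2 decides which vertices they are. So the set $K_m$ of $\mathbf a$ satisfying (2) for a given $m$ is a rational polytope that can be computed from $m$. Since $K_m\cup K_{m'}\subseteq K_{mm'}$, the union of the $K_m$ is convex. It is therefore the convex hull of all their vertices. ∎

**Corollary 6.3.** *For every $\mathbf f\in\mathbb Q^2\setminus\mathbb Z^2$ there is a fixed $q$ with the following properties.*

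- *(a) No algorithm decides whether a given rational point $\pi$ of $\mathcal M_q$ is a convex combination of piecewise linear extreme functions.*
- *(b) Among the rational $\pi\in\mathcal M_q$ that are convex combinations of extreme functions in some $\mathcal M_{mq}$, the least such $m$ is not bounded by any computable function of the encoding length of $\pi$.*

*Proof.* Let $H$ be a recursively enumerable set of positive integers that is not decidable. Apply Theorem 6.1 to
$$S=\{(1/k,\,1/k^2):k\in H\}.$$
By strict convexity of the parabola, $(1/k,1/k^2)\in\operatorname{conv}S$ if and only if $k\in H$. This proves (a).

A computable bound as in (b) would let us decide whether $k\in H$ by testing membership in finitely many of the polytopes $K_m$. This proves (b). ∎

## Appendix A. Postponed Proofs

*Proof of Lemma 5.1(c).* Treat the positions of all masters, and of two ports of each gate, as free parameters in $\mathbb R^2$. Determine the positions of the third ports, and then of the point sites, by requiring that each triple of $\mathcal T$ sum to $\mathbf f$.

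Up to a multiple of $\mathbf f$, the position of site $j$ is an integer linear form $L_j$ in the parameters. These forms are nonzero and pairwise distinct. We claim that a sum of two or three of them, with repetitions allowed, vanishes only if the sites form a triple of $\mathcal T$.

The total coefficient of the master parameters in $L_j$ is $1$ for a master, $0$ for a port, and $-1$ or $-2$ for a point site. So a vanishing sum involves at most one point site.

Suppose it involves none. Then it involves no master either. Ports of different gates use disjoint sets of parameters. The only relations among the three forms of one gate are multiples of their sum. So the sites are the three ports of a gate.

Suppose it involves one point site, which links a master $i$ to a site $j$. The form of this point site is $-L_i-L_j$. The parameter of $i$ can be cancelled only by $L_i$. The rest of the sum then equals $L_j$, so the remaining site is $j$. This proves the claim.

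Apart from $\mathbf f\equiv\mathbf 0$, which is false, each congruence excluded in (c) therefore prescribes the value modulo $\mathbb Z^2$ of a nonzero integer form. It thus defines a closed nowhere dense set of parameters. There are finitely many such sets, so a rational parameter vector outside all of them exists and can be found by enumeration. ∎

*Proof of Lemma 5.2.* We treat $\mathbf d=\mathbf d_1$. The argument uses only $\sum_i\mathbf d_i=\mathbf 0$ and $\|\mathbf d_i\|=1$, so it applies to the other directions too.

(a) At $\mathbf x=t\mathbf d_1$ we have $\lambda_1=0$ and $\lambda_2=\lambda_3=1-t$. Hence $\tau=t$ and $P=0$.

(b) We have
$$\mathbf x-\tau\mathbf d_1=\lambda_1\mathbf d_1+(\lambda_2-1+\tau)\mathbf d_2+(\lambda_3-1+\tau)\mathbf d_3.$$
If $\tau\ge1-\mu$, the three coefficients are nonnegative and sum to $P$. So $\|\mathbf x-\tau\mathbf d_1\|\le P$.

If $\tau<1-\mu$, then $\tau\ge4-\Lambda$, and so $P\ge\Lambda-2+2\tau\ge2+\tau\ge1$. In this case
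$$\|\mathbf x-\tau\mathbf d_1\|\le\sum_i\lambda_i+1-\tau=P+3(1-\tau)\le P+6\le7P.$$

Next, $P\ge\sum_i\lambda_i-4\ge\|\mathbf x\|-5$. If $\tau>-1$, then $\Lambda<5$. At most two of the $\lambda_i$ are nonzero, so $P\le\sum_i\lambda_i\le10$.

(c) Let $\{i,j,k\}=\{1,2,3\}$. On the sector $\lambda_k=0$, the numbers $\lambda_i,\lambda_j$ are affine coordinates. The formula for $\tau$ changes only where $\lambda_i$, $\lambda_j$ or $\lambda_i-\lambda_j$ takes one of finitely many integer values. These are rational lines parallel to $\mathbf d_j$, $\mathbf d_i$ and $\mathbf d_k$, respectively.

On a cell where $\tau$ is constant, $P$ equals $\lambda_i+\lambda_j$ plus a constant, so it is steep. On any other cell, after exchanging $i$ and $j$ if necessary, $\tau$ equals a constant minus $\lambda_i$. The slopes of $(P,\tau)$ along $\mathbf d_j,\mathbf d_i,\mathbf d_k$ are then $(1,0)$, $(-1,-1)$, $(0,1)$.

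(d) Both $\mu$ and $\Lambda$ are continuous, positively homogeneous functions of $\mathbf x-\mathbf d_1$, and $\Lambda>0$ for $\mathbf x\ne\mathbf d_1$. Hence the sets
$$\{\tau>-1\}=\{\mu<2,\ \Lambda<5\}\qquad\text{and}\qquad\{\tau=1\}=\{\mu=0,\ \Lambda\le3\}$$
are star-shaped about $\mathbf d_1$. For $-1<t<1$,
$$\{\tau=t\}=\Bigl\{\max\Bigl(\frac{\mu}{1-t},\frac{\Lambda}{4-t}\Bigr)=1\Bigr\}.$$
Radial projection from $\mathbf d_1$ maps this set homeomorphically onto a circle, so it is connected. ∎
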